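\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Accuracy for Optimal Investment\\ with Highly Correlated Volatility Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stock is driven by two perfectly correlated factors, the maximization of a power utility reduces to a linear equation. Bichuch and Fouque expanded around this case in the distance $\eps$ to perfect correlation. Their main theorem bounds by $\OO(\eps^2)$ both the error of the first order approximation and the utility lost by the zeroth order strategy. We derive both bounds from one elementary duality estimate, for every power $p<1$, $p\ne0$, and we recover their sub- and super-solutions in a few lines. The bound for the strategy holds when the Sharpe ratio and the factor coefficients are bounded with two bounded derivatives. The other conclusions use that the first order correction is a classical solution with bounded derivatives, which we prove when the coefficients have four bounded continuous derivatives. Some such condition is necessary: an explicit example shows that the $\OO(\eps^2)$ approximation can fail with three derivatives, and therefore under the literal reading of the original hypotheses.
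\end{abstract}

{\bf AMS subject classification} 91G10, 93E20, 60H30.

{\bf JEL subject classification} G11.

{\bf Keywords} Power utility, stochastic volatility, perturbation, duality.

\section{Introduction}

Merton's portfolio problem \cite{Merton} has an explicit solution for power utility and constant market coefficients. Once returns and volatility depend on random factors, its HJB equation is nonlinear and can rarely be solved. With a single factor, the distortion transformation of Zariphopoulou \cite{Za} makes the equation linear. With several factors one turns to approximations, for instance by separating time scales as in \cite{FSZ}.

Bichuch and Fouque \cite{BF} treated two factors on the same time scale, whose correlation differs from one by an amount of order $\eps$. Their main result, \cite[Theorem 3]{BF}, has three conclusions: the strategy $\pi^0$ designed for $\eps=0$ loses only $\OO(\eps^2)$ in utility; the value function is within $\OO(\eps^2)$ of $\frac{x^p}{p}(\Psi^{(0)}+\eps\Psi^{(1)})^q$, where $\Psi^{(0)}$ and $\Psi^{(1)}$ solve linear equations; and two modifications of this approximation are sub- and super-solutions. Their proof starts from the last conclusion. It expands the HJB operator on each of the two functions through order $\eps^4$, and then runs a verification argument whose martingale conditions are left to the reader. The same method is applied to multiscale models in \cite{FHS}. We do not know of another proof of the theorem.

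The purpose of this paper is to give a shorter proof. The idea is that a function which solves the HJB equation up to an error $\delta$ determines the value up to $\OO(\delta)$, and determines a strategy which loses only $\OO(\delta^2)$. This follows from one change of measure and the maximization of a function of one real variable. We use it with $\Psi^{(0)}$ and $\delta=\OO(\eps)$ for the first conclusion, and with $\Psi^{(0)}+\eps\Psi^{(1)}$ and $\delta=\OO(\eps^2)$ for the second. No higher order coefficients have to be computed, no true martingale property is needed along competing strategies, and both signs of $p$ are treated together. The sub- and super-solutions come last, as a by-product.

One point in the statement needs care. In \cite{BF} the coefficients are assumed to be bounded and twice differentiable with bounded derivatives. If derivatives of all orders are meant, we prove the whole theorem as stated. If only two derivatives are meant, we prove the first conclusion as stated, but \emph{the second conclusion is false}, and so is the smoothness of $\Psi^{(1)}$ asserted in \cite[Lemma 1]{BF}. We prove the second and third conclusions whenever $\Psi^{(1)}$ does have that smoothness, and we show that four bounded continuous derivatives of the coefficients guarantee it while three do not. The assumptions of \cite{BF} that the Sharpe ratio and the volatilities are bounded away from zero are not needed.

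The tools are known ones. Haugh, Kogan and Wang \cite{HKW} evaluate a given strategy by building a dual upper bound from it; a recent discrete-time treatment, which writes the gap through the defect in Fenchel's inequality, is \cite{Huh}. The closest result to our estimate is that of Guasoni and Robertson \cite[Theorem 7 and Remark 8]{GR}. They bound the value from both sides using an exact solution of the ergodic HJB equation, and our change of measure is a version of their \emph{myopic probability}. We adapt their argument so as to allow an error in the equation and an error in the strategy. Larsen, Mostovyi and \v{Z}itkovi\'c \cite{LMZ} use primal and dual bounds to show that the unperturbed strategy loses $\OO(\eps^2)$ when the market price of risk is perturbed, and they trace this technique to Henderson \cite{He}.

Section \ref{sec:model} presents the model and two algebraic identities. The theorem is proved in Section \ref{sec:proof}, and the counterexample is in Section \ref{sec:example}. Section \ref{sec:multi} carries the proof over to several stocks and factors.

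\section{The Model with one Stock and two Factors}\label{sec:model}

The market of \cite{BF} consists of a bond with zero interest rate and a stock $S$ driven by $Z=(Z_1,Z_2)$:
\[
\frac{dS}{S}=\mu(Z)\,dt+\sigma(Z)\,dW,\qquad dZ_i=\alpha_i(Z_i)\,dt+\beta_i(Z_i)\,dB_i,\quad i=1,2.
\]
The volatility $\sigma$ does not vanish, and $\lambda=\mu/\sigma$ is the Sharpe ratio. The Brownian motions satisfy $d\langle W,B_i\rangle=\rho_i\,dt$ and $d\langle B_1,B_2\rangle=\rho_{12}\,dt$, where
\[
\rho_i=\rho+\eps\rho_i^{(1)},\qquad \rho_{12}=1+\eps\rho_{12}^{(1)},\qquad |\rho|<1,\quad \rho_{12}^{(1)}<0,
\]
and $\eps>0$ is small. We write $r=(\rho_1,\rho_2)$ and $r^{(1)}=(\rho_1^{(1)},\rho_2^{(1)})$, and we denote by $R$ the correlation matrix of $B=(B_1,B_2)$.

If the amount $\pi$ is held in the stock, wealth evolves by $dX^\pi=\pi\sigma(\lambda\,dt+dW)$. A Markovian strategy $\pi$ is admissible if $X^\pi\ge0$ and $\E\int_t^T\pi^2\sigma^2\,ds<\infty$. Let $\U(x)=x^p/p$ with $p<1$, $p\neq0$, and $\U(0)=-\infty$ if $p<0$. For $x>0$ set
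\[
v^\pi(t,x,z)=\E_{t,x,z}\big[\U(X_T^\pi)\big],\qquad v=\sup_{\pi\text{ admissible}}v^\pi .
\]

Let $C_b^k$ be the space of functions of $z$ whose derivatives of orders $0,\dots,k$ are bounded and continuous. Let $\CC^k$ be the space of functions on $[0,T]\times\R^2$ whose $z$-derivatives of orders $0,\dots,k$ are bounded and jointly continuous. We call $u$ \emph{regular} if $u\in\CC^2$ and $\partial_tu\in\CC^0$. Our standing assumption is
\begin{equation}\label{eq:standing}
\lambda,\ \alpha_i,\ \beta_i\in C_b^2,\qquad i=1,2.
\end{equation}

\subsection{Completing the Square in the HJB Equation}

With $\partial_i=\partial/\partial z_i$, define
\[
Du=(\beta_1\partial_1u,\ \beta_2\partial_2u),\qquad
\LL^\eps=\sum_{i=1}^2\Big(\alpha_i\partial_i+\frac12\beta_i^2\partial_i^2\Big)+\rho_{12}\beta_1\beta_2\,\partial_1\partial_2 .
\]
The HJB equation is $\sup_\pi Q^\pi[V]=0$ with $V(T,\cdot)=\U$, where
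\[
Q^\pi[V]=\partial_tV+\LL^\eps V+\pi\sigma\,(\lambda V_x+r\cdot DV_x)+\frac12\pi^2\sigma^2V_{xx}.
\]
We will not need to know that $v$ solves it. For $V=\U(x)e^{w(t,z)}$ and $\pi=x\theta/\sigma$,
\[
\frac{Q^\pi[V]}{V}=\partial_tw+\LL^\eps w+\frac12Dw\cdot R\,Dw+p\,\theta(\lambda+r\cdot Dw)-\frac{p(1-p)}2\theta^2 .
\]
Put $\Gamma=p/(1-p)>-1$ and
\[
\theta[w]=\frac{\lambda+r\cdot Dw}{1-p},\qquad
H[w]=\partial_tw+\LL^\eps w+\frac12Dw\cdot R\,Dw+\frac\Gamma2(\lambda+r\cdot Dw)^2 .
\]
Completing the square in $\theta$ gives our first identity:
\begin{equation}\label{eq:square}
Q^\pi[V]=V\Big(H[w]-\frac{p(1-p)}2\big(\theta-\theta[w]\big)^2\Big).
\end{equation}
Since $pV>0$, the supremum over $\pi$ is attained at $\theta=\theta[w]$. Thus $H[w]$ is the relative error of $V$ in the HJB equation.

\subsection{The Distortion Transformation}

As in \cite{Za,BF}, let $q=1/(1+\Gamma\rho^2)>0$, and put $c=\Gamma\lambda^2/(2q)$. Take $w=q\log\Psi$ and write $G=D\Psi$. The chain rule and the relation $q-1=-q\Gamma\rho^2$ give
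\begin{equation}\label{eq:chain}
\frac\Psi q\,H[q\log\Psi]=\partial_t\Psi+\LL^\eps\Psi+\Gamma\lambda\,r\cdot G+c\Psi+\frac{q\Gamma}{2\Psi}\Big((r\cdot G)^2-\rho^2\,G\cdot RG\Big).
\end{equation}
Here $r\cdot G=\rho(G_1+G_2)+\eps\,r^{(1)}\cdot G$ and $G\cdot RG=(G_1+G_2)^2+2\eps\rho_{12}^{(1)}G_1G_2$. Collecting powers of $\eps$ yields our second identity, which is exact:
\begin{equation}\label{eq:expand}
\frac\Psi q\,H[q\log\Psi]=\A\Psi+\eps f[\Psi]+\eps^2\,\frac{q\Gamma}{2\Psi}\big(r^{(1)}\cdot G\big)^2,
\end{equation}
where
\begin{align*}
\A\Psi&=\partial_t\Psi+\LL^0\Psi+\Gamma\rho\lambda\,(G_1+G_2)+c\Psi,\\
f[\Psi]&=\rho_{12}^{(1)}\beta_1\beta_2\,\partial_1\partial_2\Psi+\Gamma\lambda\,r^{(1)}\cdot G
+\frac{q\Gamma\rho}{\Psi}\Big((G_1+G_2)\,r^{(1)}\cdot G-\rho\rho_{12}^{(1)}G_1G_2\Big).
\end{align*}
The operator $\A$ is linear, and $f$ is the function called $f_1$ in \cite{BF}.

\subsection{The Approximation Around Perfect Correlation}

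The terms of order $1$ and $\eps$ in \eqref{eq:expand} cancel for $\Psi=\Psi^{(0)}+\eps\Psi^{(1)}$ if
\begin{align}
\A\Psi^{(0)}&=0, & \Psi^{(0)}(T,\cdot)&=1,\label{eq:Psi0}\\
\A\Psi^{(1)}+f[\Psi^{(0)}]&=0, & \Psi^{(1)}(T,\cdot)&=0.\label{eq:Psi1}
\end{align}
Let $\tilde Z$ solve $d\tilde Z_i=(\alpha_i+\Gamma\rho\lambda\beta_i)(\tilde Z)\,ds+\beta_i(\tilde Z_i)\,d\tilde B$, with a single Brownian motion $\tilde B$. For $a\in\R$ and $F\in\CC^0$, consider the Feynman--Kac expression
\begin{equation}\label{eq:FK}
u_{a,F}(t,z)=\E_{t,z}\Big[a\,e^{\int_t^Tc(\tilde Z_\tau)d\tau}+\int_t^Te^{\int_t^sc(\tilde Z_\tau)d\tau}F(s,\tilde Z_s)\,ds\Big].
\end{equation}
The two terms of the approximation are $\Psi^{(0)}=u_{1,0}$ and $\Psi^{(1)}=u_{0,f[\Psi^{(0)}]}$. The zeroth order strategy comes from evaluating $\theta[q\log\Psi^{(0)}]$ at $\eps=0$:
\[
\pi^0=\frac{x\theta^0}{\sigma},\qquad
\theta^0=\frac1{1-p}\Big(\lambda+\rho q\,\frac{\beta_1\partial_1\Psi^{(0)}+\beta_2\partial_2\Psi^{(0)}}{\Psi^{(0)}}\Big).
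\]

\section{Proof of Accuracy by Duality}\label{sec:proof}

\subsection{Regularity of $\Psi^{(0)}$ and $\Psi^{(1)}$}

We use two textbook facts about a stochastic differential equation with coefficients in $C_b^k$, $k\ge2$; see \cite[Chapter 2, Sections 8 and 9]{Kr}. Neither requires ellipticity.
\begin{itemize}
\item[(a)] On $[0,T]$, the solution is $k$ times continuously differentiable with respect to its initial point, in the mean of every order. Its derivatives solve the formally differentiated equations.
\item[(b)] (Kolmogorov's equation.) If $c\in C_b^2$ and $F\in\CC^2$, the function $u=u_{a,F}$ in \eqref{eq:FK} is of class $C^{1,2}$ and solves $\A u+F=0$, $u(T,\cdot)=a$.
\end{itemize}

\begin{lemma}\label{lem:reg}
Under \eqref{eq:standing}, $\Psi^{(0)}$ is the unique regular solution of \eqref{eq:Psi0}, and $\inf\Psi^{(0)}>0$. If $\lambda,\alpha_i,\beta_i\in C_b^4$, then $\Psi^{(1)}$ is the unique regular solution of \eqref{eq:Psi1}.
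\end{lemma}

\begin{proof}
Let $\lambda,\alpha_i,\beta_i\in C_b^k$ and $F\in\CC^k$, with $k\geq2$. By (a), each derivative of $\tilde Z$ in $z$ of order $1,\dots,k$ solves a linear equation with bounded coefficients, whose source terms are bounded by a polynomial in the derivatives of lower positive order. By induction and the Burkholder and Gronwall inequalities, each of its moments is bounded uniformly in time and in $z$. We may therefore differentiate \eqref{eq:FK} $k$ times under the expectation, and $u_{a,F}\in\CC^k$. By (b), $u_{a,F}$ solves $\A u+F=0$, so its time derivative is bounded as well. Conversely, It\^o's formula shows that every regular solution is given by \eqref{eq:FK}.

The case $k=2$ proves the claim for $\Psi^{(0)}$, which is at least $e^{-T\sup|c|}$. For coefficients in $C_b^4$, the case $k=4$ gives $\Psi^{(0)}\in\CC^4$. Hence $f[\Psi^{(0)}]\in\CC^2$, and the case $k=2$ applies to $\Psi^{(1)}$.
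\end{proof}

\subsection{From an Approximate Solution to the Value Function}

The next lemma holds for any correlations. It is the variant of \cite[Theorem 7]{GR} described in the introduction.

\begin{lemma}\label{lem:dual}
Assume \eqref{eq:standing}. Let $w$ be regular with $w(T,\cdot)=0$, let $\theta(t,z)$ be a Borel function, and let $0<\delta\le1$. Suppose that everywhere
\[
|H[w]|\le\delta,\qquad |\theta-\theta[w]|\le\delta .
\]
Then $\pi=x\theta/\sigma$ is admissible and, with a constant $C$ depending only on $p$ and $T$,
\begin{align}
0\le v-v^\pi&\le C\delta^2\,x^pe^w,\label{eq:loss}\\
|v-\U(x)e^w|&\le C\delta\,(T-t)\,x^pe^w.\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
Fix the starting point $(t,x,z)$, and write $X=X^\pi$ and $\Delta=\theta-\theta[w]$. We have $dX=X\theta(\lambda\,ds+dW)$ with $\theta$ and $\lambda$ bounded. So $X$ is positive with bounded second moments, and $\pi$ is admissible.

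\emph{Step 1: change of measure.} Put $\gamma=\theta-\lambda-r\cdot Dw$, and define $\Lambda$ by
\[
d\Lambda/\Lambda=\gamma\,dW+Dw\cdot dB,\qquad \Lambda_t=1.
\]
The integrands are bounded, so $d\hat\PP=\Lambda_T\,d\PP$ is a probability. By Girsanov's theorem,
\[
d\hat W=dW-(\gamma+r\cdot Dw)\,ds=dW+(\lambda-\theta)\,ds
\]
defines a $\hat\PP$-Brownian motion. For any admissible $\pi'$ we have $dX^{\pi'}=\pi'\sigma(\theta\,ds+d\hat W)$, while $d(1/X)=-(\theta/X)\,d\hat W$. Hence the ratio $N=X^{\pi'}/X$ satisfies $dN=(\pi'\sigma/X-\theta N)\,d\hat W$. It is a nonnegative local martingale under $\hat\PP$, and so
\begin{equation}\label{eq:budget}
\hat\E[N_T]\le1 .
\end{equation}

\emph{Step 2: utility under the new measure.} Let $V_s=\U(X_s)e^{w(s,Z_s)}$. By It\^o's formula and \eqref{eq:square},
\[
dV/V=\Big(H[w]-\frac{p(1-p)}2\Delta^2\Big)ds+p\theta\,dW+Dw\cdot dB .
\]
In the quotient $K_s=V_s/(V_t\Lambda_s)$ the $dB$ terms cancel, and the quotient rule gives
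\[
dK/K=\Big(H[w]-\frac{p(1-p)}2\Delta^2\Big)ds+(p\theta-\gamma)\big(dW-(\gamma+r\cdot Dw)\,ds\big).
\]
The last term equals $-(1-p)\Delta\,d\hat W$. Therefore $K_T=e^\xi$, where
\begin{equation}\label{eq:xi}
\xi=\int_t^T\Big(H[w]-\frac{1-p}2\Delta^2\Big)ds-(1-p)\int_t^T\Delta\,d\hat W .
\end{equation}
Since $w(T,\cdot)=0$, we have $\U(X_T)=V_T=V_t\Lambda_Te^\xi$. As $X_T^{\pi'}=X_TN_T$, it follows that
\begin{equation}\label{eq:rep}
v^{\pi'}=x^pe^{w(t,z)}\,\hat\E\big[e^\xi\,\U(N_T)\big],\qquad
v^{\pi}=x^pe^{w(t,z)}\,\hat\E\big[e^\xi\,\U(1)\big].
\end{equation}

\emph{Step 3: a maximization in one variable.} For $y\in\R$ let
\[
\varphi(y)=\max_{n\ge0}\Big\{e^y\big(\U(n)-\U(1)\big)-(n-1)\Big\}=1+\frac{(1-p)e^{y/(1-p)}-e^y}{p},
\]
the maximum being attained at $n=e^{y/(1-p)}$. Take $y=\xi$ and $n=N_T$, and use \eqref{eq:budget} and \eqref{eq:rep}. Neither $\hat\PP$ nor $\xi$ depends on $\pi'$, so
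\begin{equation}\label{eq:gap}
0\le v-v^\pi\le x^pe^{w(t,z)}\,\hat\E[\varphi(\xi)].
\end{equation}
Now $\varphi(0)=\varphi'(0)=0$. By Taylor's formula and $\delta\le1$,
\[
\varphi(\xi)\le C_1\xi^2e^{C_1|\xi|}\le C_2\,\delta^2e^{C_2|\xi|/\delta},
\]
with $C_1,C_2$ depending only on $p$. By \eqref{eq:xi}, $\xi/\delta$ is the sum of a term bounded by $(2-p)T$ and a stochastic integral $I$ whose integrand is bounded by $1-p$. Since $\hat\E[e^{\pm C_2I}]\le e^{C_2^2(1-p)^2T/2}$, we obtain \eqref{eq:loss}.

For \eqref{eq:value}, choose $\theta=\theta[w]$. Then $\Delta=0$ and $|\xi|\le\delta(T-t)$, so $|e^\xi-1|$ and $\varphi(\xi)$ are at most $C\delta(T-t)$. The claim follows from \eqref{eq:rep} and \eqref{eq:gap}.
\end{proof}

\subsection{The Accuracy Theorem}

For $M>0$ define
\[
v^\pm=\U(x)\big(\Psi^{(0)}+\eps\Psi^{(1)}\pm\eps^2Mh\big)^q,\qquad
h(t)=\begin{cases}T-t,&p<0,\\ -(T-t)\,e^{(T-t)\sup c},&0<p<1.\end{cases}
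\]
Both functions equal $\U$ at time $T$. For $p<0$, the case of \cite[Theorem 3]{BF}, they are the functions used there. For $0<p<1$ our choice of $h$ differs from theirs. Since $pc\ge0$ and $\A h=h'+ch$, in both cases
\begin{equation}\label{eq:h}
\frac{\A h}{p}\ge\frac1{|p|},\qquad \frac hp\le-\frac{T-t}{|p|}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p<1$, $p\ne0$, and $\lambda,\alpha_i,\beta_i\in C_b^2$. The following statements hold for all small $\eps>0$ and all $(t,x,z)$, with constants $C$ and $M$ independent of $\eps,t,x,z$.
\begin{itemize}
\item[(i)] The strategy $\pi^0$ is admissible, and $0\le v-v^{\pi^0}\le C\eps^2x^p$.
\end{itemize}
Suppose also that $\Psi^{(1)}$ is a regular solution of \eqref{eq:Psi1}, as is the case whenever $\lambda,\alpha_i,\beta_i\in C_b^4$. Then:
\begin{itemize}
\item[(ii)] $\big|v-\U(x)(\Psi^{(0)}+\eps\Psi^{(1)})^q\big|\le C\eps^2(T-t)\,x^p$.
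\item[(iii)] $Q^{\pi^0}[v^+]\ge0$, $\ \sup_\pi Q^\pi[v^-]\le0$, and $v^+\le v\le v^-$.
\end{itemize}
\end{theorem}

\begin{proof}
All $\OO$ terms are uniform in $(t,z)$.

(i) By Lemma \ref{lem:reg}, $w=q\log\Psi^{(0)}$ is regular, and it vanishes at $T$. Identity \eqref{eq:expand} and $\A\Psi^{(0)}=0$ give $H[w]=\OO(\eps)$. Also $\theta[w]-\theta^0=\eps\,r^{(1)}\cdot Dw/(1-p)=\OO(\eps)$. Apply \eqref{eq:loss} with $\theta=\theta^0$ and $\delta$ a constant multiple of $\eps$.

(ii) We include a parameter $m$, with $|m|\le1/\eps$, for use in (iii). Let
\[
\Phi_m=\Psi^{(0)}+\eps\Psi^{(1)}+\eps^2mh,\qquad w_m=q\log\Phi_m .
\]
The difference $\Phi_m-\Psi^{(0)}$ and its first two $z$-derivatives are $\OO(\eps)$, uniformly in $m$. For small $\eps$ it follows that $\Phi_m$ lies between two positive constants, that $f[\Phi_m]=f[\Psi^{(0)}]+\OO(\eps)$, and that $\theta[w_m]=\theta^0+\OO(\eps)$. Since $\A\Phi_m=-\eps f[\Psi^{(0)}]+\eps^2m\,\A h$, identity \eqref{eq:expand} gives
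\begin{equation}\label{eq:residual}
H[w_m]=\frac{q\eps^2}{\Phi_m}\big(m\,\A h+\OO(1)\big),\qquad\text{uniformly in }m.
\end{equation}
In particular $H[w_0]=\OO(\eps^2)$, and \eqref{eq:value} applied to $w_0$ is (ii).

(iii) Let $V=\U(x)e^{w_m}$. The square in \eqref{eq:square} is $\OO(\eps^2)$ for $\theta=\theta^0$, and it vanishes at the maximizer. By \eqref{eq:residual}, both $Q^{\pi^0}[V]$ and $\sup_\pi Q^\pi[V]$ therefore have the form
\[
q\eps^2x^p\,\Phi_m^{q-1}\Big(m\,\frac{\A h}{p}+\OO(1)\Big),\qquad\text{uniformly in }m.
\]
By \eqref{eq:h}, this has the sign of $m$ when $m=\pm M$, with $M$ large and $\eps\le1/M$. This proves the two differential inequalities. Finally, the mean value theorem and \eqref{eq:h} give
\[
\mp\big(v^\pm-\U(x)\Phi_0^q\big)\ge\kappa M\eps^2(T-t)\,x^p,
\]
with $\kappa>0$ independent of $M$ and $\eps$. Together with (ii), this gives $v^+\le v\le v^-$ once $\kappa M\ge C$.
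\end{proof}

\begin{remark}
In (i), the second derivatives of the coefficients need only be bounded, not continuous. Mollify the coefficients, and let $\Psi_n$ be the corresponding solutions of \eqref{eq:Psi0}. The bounds in the proof of Lemma \ref{lem:reg} depend on the coefficients only through their $C_b^2$ norms, so the $\Psi_n$ are bounded in $\CC^2$ and $\A\Psi_n\to0$ uniformly. By \eqref{eq:FK} and Gronwall's inequality, $\Psi_n\to\Psi^{(0)}$ uniformly, and the gradients converge uniformly because the Hessians are bounded. For each $\eps$, the proof of (i) then works with $w=q\log\Psi_n$ and $n$ large, since Lemma \ref{lem:dual} uses no derivatives of the coefficients.
\end{remark}

\section{An Example with Explicit Error}\label{sec:example}

We show that $C_b^4$ cannot be replaced by $C_b^3$ as a sufficient condition in Theorem \ref{thm:main}(ii). Take any $p<1$, $p\ne0$, and
\[
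\alpha_i=0,\quad \beta_i=\sigma=1,\quad \rho_1=\rho_2=0,\quad \rho_{12}=1-\eps,\quad
\mu(z)=\lambda(z)=\sqrt{1+|\sin(z_1-z_2)|^{7/2}} .
\]
All coefficients are in $C_b^3$, and $\lambda,\sigma,\beta_i\ge1$. So the hypotheses of \cite[Theorem 3]{BF}, read literally, hold when $p<0$.

Here $q=1$, $\theta^0=\lambda/(1-p)$, and $\tilde Z_1-\tilde Z_2$ is constant in time. Hence $\Psi^{(0)}=e^{\Gamma\lambda^2(T-t)/2}$. The source $f[\Psi^{(0)}]=-\partial_1\partial_2\Psi^{(0)}$ vanishes on the diagonal $z_1=z_2$, and by \eqref{eq:FK} so does $\Psi^{(1)}$. At the point $t=0$, $x=1$, $z=0$, the approximation is therefore $e^{\Gamma T/2}/p$.

In the actual model, $Z_1-Z_2=\sqrt{2\eps}\,\bar B$ for a Brownian motion $\bar B$ independent of $W$. Given $\bar B$, the wealth $X_T^{\pi^0}$ is lognormal, with $p$th moment $\exp\big(\frac\Gamma2\int_0^T\lambda^2(Z_s)\,ds\big)$. Thus
\[
v^{\pi^0}(0,1,0)=\frac{e^{\Gamma T/2}}{p}\,\E\big[e^{\Gamma J_\eps/2}\big],\qquad
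J_\eps=\int_0^T\big|\sin(\sqrt{2\eps}\,\bar B_s)\big|^{7/2}ds\le T.
\]
As $\eps\to0$, the variable $(2\eps)^{-7/4}J_\eps$ converges to $\int_0^T|\bar B_s|^{7/2}ds$ and is dominated by it. Also $v=v^{\pi^0}+\OO(\eps^2)$ by Theorem \ref{thm:main}(i). Dominated convergence gives
\[
\lim_{\eps\to0}\ \eps^{-7/4}\Big(v(0,1,0)-\frac{e^{\Gamma T/2}}p\Big)
=\frac{2^{3/4}e^{\Gamma T/2}}{1-p}\ \E\int_0^T|\bar B_s|^{7/2}ds>0 .
\]
The error of the approximation is of exact order $\eps^{7/4}$, so it is not $\OO(\eps^2)$. In particular the bounds $v^+\le v\le v^-$ fail for every $M$ once $\eps$ is small, and $\Psi^{(1)}$ is not a regular solution of \eqref{eq:Psi1}. The reason is that the limiting equation has no diffusion in the variable $z_1-z_2$. Each power of $\eps$ in the expansion then costs two derivatives in that variable.

\section{Extension to Several Stocks and Factors}\label{sec:multi}

Models with several stocks are treated formally in \cite{BF}. Consider $n$ stocks whose Brownian motions $W^S$ have a fixed invertible correlation matrix $\Sigma$, and $d$ factors. Put
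\[
W=\Sigma^{-1/2}W^S,\qquad \lambda=\Sigma^{-1/2}(\mu_j/\sigma_j)_{j\le n},\qquad \theta=\Sigma^{1/2}(\pi_j\sigma_j/x)_{j\le n},
\]
so that $dX=X\theta\cdot(\lambda\,dt+dW)$. Let $r$ be the $n\times d$ matrix of correlations between $W$ and $B$. Suppose that
\[
r=\rho\mathbf 1^{\top}+\eps r^{(1)},\qquad R=\mathbf 1\mathbf 1^{\top}+\eps R^{(1)},\qquad \rho\in\R^n,\quad |\rho|<1,
\]
define a valid correlation structure for small $\eps>0$, and set $q=1/(1+\Gamma|\rho|^2)$.

Identity \eqref{eq:square} and the proof of Lemma \ref{lem:dual} hold with $r\cdot Dw$ read as the vector $r\,Dw$, and with products of vectors read as scalar products. The last bracket in \eqref{eq:chain} becomes $|rG|^2-|\rho|^2\,G\cdot RG$, a quadratic polynomial in $\eps$ that vanishes at $\eps=0$. Hence \eqref{eq:expand} holds, with $\A\Psi$ and $f[\Psi]$ defined as the coefficients of $1$ and $\eps$ in \eqref{eq:chain}, and $\A$ is again linear. Let $\theta^0$ be $\theta[q\log\Psi^{(0)}]$ at $\eps=0$. Then Lemma \ref{lem:reg} and Theorem \ref{thm:main} hold under the same smoothness assumptions, with the same proofs.

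\section{Conclusion}

The accuracy of the expansion around perfectly correlated factors follows from the duality bound \eqref{eq:gap} and the exact identity \eqref{eq:expand}. The near-optimality of $\pi^0$ does not involve the correction $\Psi^{(1)}$, and it holds for bounded coefficients with two bounded derivatives. The $\OO(\eps^2)$ approximation of the value function holds whenever $\Psi^{(1)}$ is a regular solution of its equation, in particular for coefficients in $C_b^4$, and it can fail for coefficients in $C_b^3$.

{\small
\begin{thebibliography}{99}

\bibitem{BF} M.~Bichuch and J.-P.~Fouque. Optimal investment with correlated stochastic volatility factors. \emph{Mathematical Finance}, 33, 2023. arXiv:1908.07626.

\bibitem{FHS} J.-P.~Fouque, R.~Hu and R.~Sircar. Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. arXiv:2106.11510, 2021.

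\bibitem{FSZ} J.-P.~Fouque, R.~Sircar and T.~Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Mathematical Finance}, 27:704--745, 2017.

\bibitem{GR} P.~Guasoni and S.~Robertson. Portfolios and risk premia for the long run. \emph{Annals of Applied Probability}, 22:239--284, 2012.

\bibitem{HKW} M.~B.~Haugh, L.~Kogan and J.~Wang. Evaluating portfolio policies: a duality approach. \emph{Operations Research}, 54:405--418, 2006.

\bibitem{He} V.~Henderson. Valuation of claims on nontraded assets using utility maximization. \emph{Mathematical Finance}, 12:351--373, 2002.

\bibitem{Huh} J.~Huh. From value bounds to policy-distance and active-face certificates: same-grid duality for constrained dynamic portfolios. arXiv:2608.05901, 2026.

\bibitem{Kr} N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LMZ} K.~Larsen, O.~Mostovyi and G.~\v{Z}itkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance and Stochastics}, 22:297--326, 2018.

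\bibitem{Merton} R.~C.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Review of Economics and Statistics}, 51:247--257, 1969.

\bibitem{Za} T.~Zariphopoulou. A solution approach to valuation with unhedgeable risks. \emph{Finance and Stochastics}, 5:61--82, 2001.

\end{thebibliography}
}

\end{document}
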